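# Independence-Preserving Costs for Neural Optimal Transport: A Batch-Size Bound That Is Sharp at Powers of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural Optimal Transport (NOT) estimates a weak transport cost from a small batch of generated samples. Its solutions are guaranteed to be correct when the cost is strictly convex. We show that these two demands conflict with a basic property of the weak quadratic cost: groups of coordinates that are independent in both distributions can be transported independently.

We study the quadratic cost on $\mathbb R^D$ plus a convex, input-independent term with an unbiased estimator from a fixed number $k$ of samples. If such a cost preserves independence, it is not strongly convex, in any norm, in the joint law of any $k$ coordinates. If also $D>\binom{k-1}{\lfloor (k-1)/2\rfloor}$, it has exact fake solutions.

The first bound is attained in every dimension when $k$ is a power of two. Using characters of the field with $k$ elements, we construct an independence-preserving cost that is strongly convex in the joint law of every $k-1$ coordinates. At the batch size $k=4$ used in NOT, such costs can therefore guarantee the correct law of every three coordinates, and of no four.

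## 1 Introduction

Neural solvers for optimal transport (OT) represent a transport plan by a generator that takes an input point and a noise vector. The NOT algorithm of Korotin et al. (2023a) trains this generator through a maximin problem built from a weak cost. Its experiments use the $\gamma$-weak quadratic cost, estimated without bias from four outputs per input.

For that cost, the maximin problem can have **fake solutions**, which do not generate the target distribution (Korotin et al., 2023b). Lemma 5 of the NOT paper rules them out for strictly convex costs, and its Appendix F proposes the design of such costs as a research direction. Its §4.2 points out the accompanying difficulty of finding an estimator.

We ask how far this program can go without losing a property that the weak quadratic cost already has. Suppose that two groups of coordinates, say a foreground and a background, are independent in both the input and the target. Then some optimal plan transports the two groups independently. We say that the cost **preserves independence**. A cost without this property makes the generator link factors that are unrelated in both datasets.

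The two standard strictly convex terms each give something up. A kernel term needs only two samples, but it can create a conditional correlation of $1/3$ between independent factors, however small its weight (§5). Entropy preserves independence, but has no unbiased estimator from a fixed number of samples.

**Contributions.** We consider the quadratic cost plus a convex term that does not depend on the input and has an unbiased $k$-sample estimator. The precise definitions are in §2.

1. **Lower bound (§4.1, §4.2).** If such a cost preserves independence, it is not strongly convex in the joint law of any $k$ coordinates. For any set of more than $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ coordinates, some pair of distributions has an exact solution that generates the wrong law on that set.
2. **Matching construction (§4.3).** Let $k$ be a power of two. In every dimension, an explicit perturbation of the weak quadratic cost preserves independence and is strongly convex in the joint law of every $k-1$ coordinates. Its estimator takes $O(Dk^2)$ operations.

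For $64\times64$ color images, $D=12288$. An independence-preserving cost in our class then needs at least $12289$ samples per input to be strongly convex. It has exact fake solutions for every $k\le16$.

**Notations.** We write $[D]=\{1,\dots,D\}$ and $E^c=[D]\setminus E$. The set $\mathcal P_2$ consists of the distributions on $\mathbb R^D$ with finite second moment. For $S\subset[D]$, $y_S$ is the subvector of $y$ indexed by $S$, and $\mu_S$ is the corresponding marginal of a signed measure $\mu$. The plans with marginals $\mathbb P,\mathbb Q$ form the set $\Pi(\mathbb P,\mathbb Q)$. For a plan $\pi$, $\pi_x$ is the conditional law of $y$ given $x$.

## 2 Preliminaries

**Weak OT formulation** (Gozlan et al., 2017). For $\mathbb P,\mathbb Q\in\mathcal P_2$ and $C:\mathbb R^D\times\mathcal P_2\to\mathbb R$, put
$$
\mathrm{Cost}(\mathbb P,\mathbb Q)=\inf_{\pi\in\Pi(\mathbb P,\mathbb Q)}\int C(x,\pi_x)\,d\mathbb P(x).
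$$
The infimum is attained if $C$ is bounded below, convex in its second argument, and lower semicontinuous when $\mathcal P_2$ has the Wasserstein-2 topology (Backhoff-Veraguas et al., 2019).

**The NOT objective.** Fix an atomless noise distribution $\mathbb S$. For a square-integrable map $T(x,z)$, let $\mu^T_x$ be the law of $T(x,z)$ with $z\sim\mathbb S$. Every measurable family of conditional laws with integrable second moments arises in this way. NOT solves $\sup_f\inf_T\mathcal L(f,T)$, where
$$
\mathcal L(f,T)=\int f\,d\mathbb Q+\int\Big(C(x,\mu^T_x)-\int f\,d\mu^T_x\Big)d\mathbb P(x).
$$
The potentials $f$ are continuous, bounded above, and decay at most quadratically. The duality gaps of a pair $(f,T)$ are
$$
\delta_1=\mathcal L(f,T)-\inf_{T'}\mathcal L(f,T'),\qquad \delta_2=\mathrm{Cost}(\mathbb P,\mathbb Q)-\inf_{T'}\mathcal L(f,T').
$$
A *solution* is a pair with $\delta_1=\delta_2=0$. It is *fake* if $T$ does not realize an optimal plan.

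**Costs with a finite batch.** Let $k\ge2$. A *$k$-batch cost* is a lower-bounded cost of the form
$$
C(x,\mu)=\int\tfrac12\|x-y\|^2d\mu(y)+R(\mu),\qquad R(\mu)=\int h(y^1,\dots,y^k)\,d\mu^{\otimes k},\tag{1}
$$
where $R$ is convex, $h$ is continuous, and $|h|\le\mathrm{const}\cdot(1+\sum_a\|y^a\|^2)$. Thus $h$ is an unbiased estimator of $R$, and $k$ is the size $|Z|$ of the noise batch in NOT. Optimal plans exist for all such costs.

The $\gamma$-weak quadratic cost $C_\gamma$, with $\gamma\in[0,1]$, has $R=-\frac\gamma2\mathrm{Var}$ and $h=-\frac\gamma4\|y^1-y^2\|^2$.

The derivative of $C(x,\cdot)$ at $\mu$ in the direction $\nu-\mu$ is $\int g_{x,\mu}\,d(\nu-\mu)$, where
$$
g_{x,\mu}(y)=\tfrac12\|x-y\|^2+\sum_{a=1}^k\int h\big|_{y^a=y}\prod_{b\ne a}d\mu(y^b).\tag{2}
$$

**Preservation of independence.** A distribution $\mu$ is an *$E$-product* if $\mu=\mu_E\otimes\mu_{E^c}$. A plan is an $E$-product if $(x_E,y_E)$ is independent of $(x_{E^c},y_{E^c})$.

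A cost *preserves independence* if, for every $E\subset[D]$ and all $E$-products $\mathbb P,\mathbb Q$ with smooth compactly supported densities, some optimal plan is an $E$-product. The lower bound assumes only this. The construction will have the property for all $E$-products in $\mathcal P_2$.

**Resolved coordinates.** A cost *resolves* $S\subset[D]$ if it is strongly convex in the joint law of $y_S$. That is, for some norm $\|\cdot\|$ on the span of the differences $\mu_S-\nu_S$,
$$
\tfrac12R(\mu)+\tfrac12R(\nu)-R\big(\tfrac{\mu+\nu}2\big)\ge\|\mu_S-\nu_S\|^2\qquad\text{for all }\mu,\nu\in\mathcal P_2.\tag{3}
$$
Any positive multiple of total variation, of $\mathbb W_1$, or of a maximum mean discrepancy (MMD) with a characteristic kernel is allowed. The cost $C_\gamma$ does not resolve even one coordinate, since it is affine on distributions with a given mean.

## 3 Related Work

**Fake solutions.** Korotin et al. (2023b) characterize fake solutions of the weak quadratic cost. They remove them by moving both terms of the cost to the feature space of a characteristic kernel. Asadulaev et al. (2024) and Kolesov et al. (2024) add strongly convex terms to a transport cost and bound the error of the plan by the duality gaps. Our Corollary 2 uses their argument. Gushchin et al. (2023) handle entropy by parameterizing the plan with a diffusion. Chu et al. (2026) treat spurious solutions of strong costs by adding noise to the input. We know of no earlier lower bound on the noise batch of a cost that preserves independence.

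**Axioms for regularizers.** Independence axioms appear in the characterizations of maximum entropy by Shore and Johnson (1980) and Csiszár (1991). Those works also impose locality axioms, which we do not. Bellemare et al. (2017) use unbiased sample gradients as a design requirement for generative losses. The link between unbiased estimators and polynomial functionals is due to Halmos (1946).

**Interaction statistics.** Cumulants and the interaction measures of Streitberg (1990) vanish when the variables split into two independent groups. Bonnier et al. (2023) develop kernel versions of cumulants. The direct unbiased estimator of a squared cumulant of order $s$ uses $2s$ samples. Our construction replaces that square by a functional that needs only $s+1$ samples when $s+1$ is a power of two.

The idea of weighting independent copies by roots of unity comes from Good's (1975) formula for cumulants. The identity used in Lemma 3 is the classical one showing that multisymmetric polynomials in $N$ points are generated in degree at most $N$ (see Weyl, 1939).

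## 4 What a Finite Batch Can Resolve

We first show that preservation of independence forces a derivative of $R$ to be constant on product measures (§4.1). We then bound the degree of a polynomial with this property (§4.2) and construct a matching cost (§4.3). The following lemma lets us test a cost on finite distributions.

**Lemma 1 (Passage to finite supports).** *Suppose that a $k$-batch cost preserves independence. If $\mathbb P,\mathbb Q$ are finitely supported $E$-products, then some optimal plan is an $E$-product.*

*Proof.* Let $\Gamma\subset\mathbb R$ be a finite set containing all coordinates of all atoms. Add to each coordinate an independent noise with a smooth density supported in $[-\delta,\delta]$. This gives smooth $E$-products $\mathbb P_\delta,\mathbb Q_\delta$. For small $\delta$, rounding each coordinate to the nearest point of $\Gamma$ removes the noise.

Add such noise to both components of an optimal plan for $(\mathbb P,\mathbb Q)$. Uniform continuity of $h$ on compact sets gives
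$$
\mathrm{Cost}(\mathbb P_\delta,\mathbb Q_\delta)\le\mathrm{Cost}(\mathbb P,\mathbb Q)+o(1).
$$

Now take an optimal $E$-product plan for $(\mathbb P_\delta,\mathbb Q_\delta)$ and round both components. The result is an $E$-product in $\Pi(\mathbb P,\mathbb Q)$. Moving the points changes the cost by $o(1)$. Averaging the conditional laws over inputs with the same rounding cannot increase the cost, by convexity.

So there are $E$-product plans in $\Pi(\mathbb P,\mathbb Q)$ whose costs tend to the optimum. These plans form a compact subset of a finite-dimensional polytope, on which the cost is continuous. ∎

### 4.1 From Optimal Plans to a Polynomial Identity

Fix $S\subset[D]$ with $d=|S|\ge2$. Let $\Delta$ be the simplex of distributions on the cube $\{-1,1\}^S$, embedded in $\mathbb R^D$ by setting the other coordinates to zero. We use the coordinates
$$
M_A(\mu)=\int\prod_{i\in A}y_i\,d\mu(y),\qquad\emptyset\ne A\subset S.
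$$
They identify $\Delta$ with a full-dimensional simplex in $\mathbb R^{2^d-1}$. The uniform distribution $u$ is the origin and is an interior point.

We write $\langle f,\mu\rangle=\sum_Af_AM_A(\mu)$, also for signed $\mu$. A vector $v\in\mathbb R^S$ is viewed as an element of $\mathbb R^{2^d-1}$ supported on the singletons. For $v\in\mathbb R^S$ and $\mu\in\Delta$,
$$
C(v,\mu)=\tfrac12(\|v\|^2+d)-\langle v,\mu\rangle+R(\mu).
$$

On $\Delta$, the functional $R$ is a polynomial of degree at most $k$. Its gradient $F=(F_A)$ has degree at most $k-1$. Both extend as polynomials to signed measures of mass one. The component $F_S$ is the derivative of $R$ along the signed measure
$$
\rho(y)=2^{-d}\prod_{i\in S}y_i .
$$
Adding a multiple of $\rho$ changes the joint law of $y_S$ and none of its proper marginals.

**Lemma 2 (The top derivative is constant on products).** *Suppose that the cost preserves independence and that $R$ is strictly convex on $\Delta$. Let $\emptyset\ne E\subsetneq S$ and $\bar E=S\setminus E$. Then*
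$$
F_S(\alpha\otimes\beta)=F_S(u)
$$
*for all signed measures $\alpha$ on $\{-1,1\}^E$ and $\beta$ on $\{-1,1\}^{\bar E}$ of mass one.*

*Proof.* Put $\phi(f)=\max_{\mu\in\Delta}\{\langle f,\mu\rangle-R(\mu)\}$, and let $G(f)$ be the unique maximizer. By strict convexity and compactness, $G$ is continuous and $\nabla\phi=G$. For an interior point $\mu$, we have $G(f)=\mu$ exactly when $f=F(\mu)$.

*Step 1: moving one input block changes only the same output block.* Let $\mu=\alpha\otimes\beta$ be interior and let $v\in\mathbb R^E$. We claim that
$$
G(F(\mu)+v)=\alpha'\otimes\beta\quad\text{for some distribution }\alpha'.\tag{4}
$$
We may assume $v\neq0$. Take $\mathbb P=(1-\theta)\delta_0+\theta\delta_v$ and $\mathbb Q=\mu$. Both are $E$-products, so Lemma 1 gives an optimal $E$-product plan $\pi$. Since $x_{E^c}$ is constant, $\pi_v$ has the form $\alpha'\otimes\beta$.

For small $\theta$, the measure $(\mu-\theta\nu)/(1-\theta)$ is interior for every $\nu\in\Delta$. Hence $\pi_v$ minimizes
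$$
\nu\mapsto(1-\theta)R\Big(\frac{\mu-\theta\nu}{1-\theta}\Big)+\theta\big(R(\nu)-\langle v,\nu\rangle\big)
$$
over all of $\Delta$. The first-order condition is
$$
\langle F(\pi_v)-F(\pi_0)-v,\ \nu-\pi_v\rangle\ge0\qquad\text{for all }\nu\in\Delta.
$$
This says that $\pi_v=G(F(\pi_0)+v)$. As $\theta\to0$ we have $\pi_0\to\mu$, and (4) follows by continuity.

*Step 2: the conjugate is additive.* Choose $t>0$ and a neighborhood $\mathcal N$ of $u$ in the interior of $\Delta$ such that $G(F(\mu)+v)$ is interior for all $\mu\in\mathcal N$ and $v\in[0,t]^S$.

Let $\mu=\alpha_0\otimes\beta_0\in\mathcal N$, $v\in[0,t]^E$ and $w\in[0,t]^{\bar E}$. By (4), applied to $E$ and to $\bar E$, we can write
$$
G(F(\mu)+v)=\alpha_v\otimes\beta_0,\qquad G(F(\mu)+w)=\alpha_0\otimes\beta_w.
$$
These points are interior, so the gradients of $R$ there are $F(\mu)+v$ and $F(\mu)+w$. Applying (4) at each of them gives
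$$
G(F(\mu)+v+w)=\alpha_v\otimes\beta_w.\tag{5}
$$

For $\tau\in[0,1]$, the derivative of $\phi(F(\mu)+\tau v+w)-\phi(F(\mu)+\tau v)$ is $\langle v,\alpha_{\tau v}\otimes(\beta_w-\beta_0)\rangle$. This is zero because $v$ sees only the coordinates in $E$. Therefore
$$
\phi(F(\mu)+v+w)-\phi(F(\mu)+v)-\phi(F(\mu)+w)+\phi(F(\mu))=0.
$$
Keep $v,w$ fixed, and differentiate this identity along any smooth curve of products $\mu=\alpha_0\otimes\beta_0$ in $\mathcal N$. Writing $\dot F$ for the derivative of $F(\mu)$ and using (5), we obtain
$$
\big\langle\dot F,\ (\alpha_v-\alpha_0)\otimes(\beta_w-\beta_0)\big\rangle=0.\tag{6}
$$

*Step 3: the differences span all directions.* At $\mu=u$, formula (5) holds for every splitting of $S$ into $\{i\}$ and $S\setminus\{i\}$. So under $G(F(u)+v)$, each coordinate $i$ is independent of the others, and its law $\nu_i(v_i)$ depends only on $v_i$. Thus
$$
G(F(u)+v)=\bigotimes_{i\in S}\nu_i(v_i),\qquad v\in[0,t]^S.\tag{7}
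$$
We have $\nu_i(t)\ne\nu_i(0)$. Otherwise $G(F(u)+te_i)=u$, which is impossible because $u$ is interior. Hence $\nu_i(0)$ and $\nu_i(t)$ form a basis of the signed measures on $\{-1,1\}$.

It follows that at $\mu=u$, the measures $\alpha_v$ with $v\in\{0,t\}^E$ form a basis of the signed measures on $\{-1,1\}^E$. By continuity, this remains true for products $\mu$ near $u$. The differences $\alpha_v-\alpha_0$ then span all measures of mass zero. The same holds for the differences $\beta_w-\beta_0$.

The measure $\rho$ is a product of two measures of mass zero, so (6) gives $\dot F_S=0$. The polynomial $(\alpha,\beta)\mapsto F_S(\alpha\otimes\beta)$ is therefore constant near the uniform pair, and hence everywhere. ∎

### 4.2 The Lower Bound

**Lemma 3 (Polynomials that vanish on all products).** *Let $W$ be a polynomial of degree at most $n$ on the signed measures of mass one on $\{-1,1\}^S$. Suppose that $W(\alpha\otimes\beta)=0$ for every splitting of $S$ into two nonempty parts and all $\alpha,\beta$ of mass one. If $1\le r\le n$ and $\binom nr<d$, then the coefficient of $s^r$ in $W(u+s\rho)$ is zero.*

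*Proof.* We identify measures on a finite set with functions. After homogenizing with the total mass, we can write $W(\mu)=\Lambda(\mu^{\otimes n})$. Here $\Lambda$ is a linear functional on functions of $(y^1,\dots,y^n)\in(\{-1,1\}^S)^n$.

Let $\mathcal J$ be the family of $r$-element subsets of $[n]$. Put
$$
y_i^J=\prod_{a\in J}y_i^a,\qquad p_A=\sum_{J\in\mathcal J}\prod_{i\in A}y_i^J .
$$
Since $(u+s\rho)^{\otimes n}=2^{-dn}\prod_a(1+s\prod_iy_i^a)$, the coefficient in question is $2^{-dn}\Lambda(p_S)$.

Möbius inversion on the lattice of set partitions (Rota, 1964) gives
$$
\sum_{\substack{J:S\to\mathcal J\\ \text{injective}}}\ \prod_{i\in S}y_i^{J(i)}=\sum_{\mathcal A}\ \prod_{A\in\mathcal A}(-1)^{|A|-1}(|A|-1)!\;p_A,
$$
where $\mathcal A$ runs over the partitions of $S$. The left sum is empty because $|\mathcal J|<d$. The partition with one block contributes a nonzero multiple of $p_S$.

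Consequently, $p_S$ is a linear combination of products $qq'$ of the following kind. For some $\emptyset\ne E\subsetneq S$, the factor $q$ is a symmetric function of $(y^1_E,\dots,y^n_E)$, and $q'$ is a symmetric function of $(y^1_{\bar E},\dots,y^n_{\bar E})$.

Every such $q$ is a linear combination of powers $\alpha^{\otimes n}$ with $\alpha$ of mass one. Indeed, a linear functional on symmetric tensors that annihilates these powers defines a homogeneous polynomial vanishing on the hyperplane of mass one. That polynomial is zero, and so is the functional. The same applies to $q'$.

So $qq'$ is a linear combination of powers $(\alpha\otimes\beta)^{\otimes n}$. The functional $\Lambda$ vanishes on each of these, and hence $\Lambda(p_S)=0$. ∎

**Theorem 1 (A batch of size $k$ cannot resolve $k$ coordinates).** *Let $C$ be a $k$-batch cost that preserves independence, and let $S\subset[D]$ have $|S|\ge k$. There are a finitely supported distribution $\mathbb Q$ and a signed measure $\sigma$ of mass zero, carried by the support of $\mathbb Q$, such that $\sigma_S\ne0$ and*
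$$
R(\mathbb Q+s\sigma)=R(\mathbb Q)+\mathrm{const}\cdot s+O(s^4)\qquad(s\to0).\tag{8}
$$
*In particular, $C$ does not resolve $S$. If $|S|>\binom{k-1}{\lfloor(k-1)/2\rfloor}$, then $\mathbb Q$ and $\sigma$ can be chosen so that the remainder in (8) is identically zero.*

*Proof.* If $R$ is not strictly convex on $\Delta$, it is affine on a nondegenerate segment. Take $\mathbb Q$ to be the midpoint and $\sigma$ the difference of the endpoints. Then (8) holds with zero remainder.

Suppose instead that $R$ is strictly convex on $\Delta$. By Lemma 2, the polynomial $W=F_S-F_S(u)$ satisfies the hypothesis of Lemma 3 with $n=k-1$. Moreover,
$$
\tfrac{d}{ds}R(u+s\rho)=F_S(u)+W(u+s\rho).
$$
Since $\binom n1<|S|$, the polynomial $R(u+s\rho)$ has no quadratic term. It is convex on an interval around zero, so it has no cubic term either. This proves (8) with $\mathbb Q=u$ and $\sigma=\rho$.

If $|S|$ exceeds every $\binom nr$, then Lemma 3 shows that $R(u+s\rho)$ is affine in $s$. This contradicts strict convexity, so only the first case can occur.

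Finally, substitute $\mathbb Q\pm s\sigma$ for $\mu,\nu$ in (3). The left side is $O(s^4)$ and the right side is $4s^2\|\sigma_S\|^2$. So (3) fails for every norm. ∎

**Corollary 1 (Unavoidable fake solutions).** *Under the assumptions of Theorem 1, take $\mathbb P=\delta_0$ and the distribution $\mathbb Q$ from that theorem. There is a potential $f^*$ with $\delta_2=0$ such that a map generating $\mathbb Q+s\sigma$ has $\delta_1=O(s^4)$. If $|S|>\binom{k-1}{\lfloor(k-1)/2\rfloor}$, there is an exact solution that generates the wrong law of $y_S$.*

*Proof.* Let $g=g_{0,\mathbb Q}$ be as in (2). By convexity, $\mathbb Q$ minimizes $C(0,\mu)-\int g\,d\mu$ over $\mathcal P_2$. Put $f^*=\min\{g,\max_{\operatorname{supp}\mathbb Q}g\}$. This is an admissible potential, it is at most $g$, and it equals $g$ on the support of $\mathbb Q$.

Hence $\mathbb Q$ also minimizes $C(0,\mu)-\int f^*d\mu$, and
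$$
\inf_T\mathcal L(f^*,T)=C(0,\mathbb Q)=\mathrm{Cost}(\mathbb P,\mathbb Q).
$$
For a map generating $\mathbb Q+s\sigma$, the gap $\delta_1$ equals $C(0,\mathbb Q+s\sigma)-C(0,\mathbb Q)-s\int g\,d\sigma$. This is the remainder in (8). ∎

**Remark (Other weak costs).** The form (1) can be dropped if independence is imposed on the cost itself. Let $C$ be any weak cost that is convex in $\mu$ and has an unbiased $k$-sample estimator. Suppose that at some $x$ we have $C(x,\mu_E\otimes\mu_{E^c})\le C(x,\mu)$ for all $\mu$ and $E$.

On the cube, $\alpha\otimes\beta+s\rho$ has marginals $\alpha$ and $\beta$. So the derivative of $C(x,\cdot)$ along $\rho$ vanishes at all interior products, and hence at all products. Lemma 3 then gives the conclusions of Theorem 1 for $C(x,\cdot)$ in place of $R$.

### 4.3 A Cost That Attains the Bound

Let $k$ be a power of two. We index the batch $(y^a)$ by the field $\mathbb F$ with $k$ elements. Its multiplicative group is cyclic. Fix a generator $\zeta$ and the character $\chi$ with $\chi(\zeta)=e^{2\pi\mathrm i/(k-1)}$.

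Let $K(s,t)=e^{-(s-t)^2/2}$. For $i\in[D]$ and $1\le n\le k-1$, define
$$
U_{i,n}=\sum_{\{a,b\}}\chi(a-b)^n\,K(y_i^a,y_i^b),
$$
where the sum runs over the two-element subsets of $\mathbb F$. The sum is well defined because $a-b=b-a$ in characteristic two.

For a set $S$ with $1\le|S|\le k-1$, put $n_i=k-|S|$ for $i=\max S$, and $n_i=1$ for the other $i\in S$. These exponents are positive and sum to $k-1$. Define
$$
h_S=\binom k2^{-1}\operatorname{Re}\prod_{i\in S}U_{i,n_i},\qquad\Phi_S(\mu)=\int h_S\,d\mu^{\otimes k}.\tag{9}
$$
The function $h_S$ is bounded and continuous, and $\Phi_S(\mu)$ depends only on $\mu_S$.

**Lemma 4 (Vanishing first variation).** *Suppose that $S$ meets both $E$ and $E^c$, and that $\mu$ is an $E$-product. For every $c\in\mathbb F$ and every $y\in\mathbb R^D$,*
$$
\int h_S\big|_{y^c=y}\prod_{a\ne c}d\mu(y^a)=0.
$$

*Proof.* The permutation $\tau(a)=c+\zeta(a-c)$ of $\mathbb F$ fixes $c$. Replace each $y^a_E$ by $y_E^{\tau(a)}$, and leave each $y^a_{E^c}$ unchanged. Since $\mu$ is an $E$-product, this preserves the law of the batch with $y^c$ fixed at $y$.

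We have $\tau(a)-\tau(b)=\zeta(a-b)$. So the substitution multiplies $U_{i,n}$ by $\chi(\zeta)^{-n}$ when $i\in E$, and leaves it unchanged otherwise. The product in (9) is multiplied by $\chi(\zeta)^{-N}$, where $N=\sum_{i\in S\cap E}n_i$.

Since $0<N<k-1$, this factor differs from one. The expectation of the product must therefore be zero. ∎

For a finite signed measure $\sigma$ and a nonempty $A\subset[D]$, put
$$
\|\sigma_A\|_K^2=\iint\prod_{i\in A}K(y_i,y_i')\,d\sigma(y)\,d\sigma(y').
$$
This is the squared Gaussian MMD. It defines a norm on finite signed measures on $\mathbb R^A$, because the Fourier transform of the Gaussian is positive everywhere.

**Lemma 5 (Curvature up to lower-order marginals).** *Let $B=2\binom k2^{k-1}$. For every distribution $\mu$ and every finite signed measure $\sigma$ of mass zero,*
$$
\frac{d^2}{ds^2}\Big|_{s=0}\Phi_S(\mu+s\sigma)\ \ge\ \|\sigma_S\|_K^2-B^2\sum_{\emptyset\ne A\subsetneq S}\|\sigma_A\|_K^2 .
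$$

*Proof.* Write $K(s,t)=\sum_{j\ge0}\varphi_j(s)\varphi_j(t)$ with $\varphi_j(s)=e^{-s^2/2}s^j/\sqrt{j!}$. Note that $\sum_j\varphi_j^2=1$. For a signed measure $\nu$, the array
$$
m_A(\nu)=\Big(\int\prod_{i\in A}\varphi_{j_i}(y_i)\,d\nu(y)\Big)_{j\in\mathbb N^A}
$$
has $\ell^2$ norm $\|\nu_A\|_K$. For $A=\emptyset$ it is the total mass. For a probability distribution, its norm is at most one.

Expand the product in (9). A term is specified by a pair $\{a_i,b_i\}\subset\mathbb F$ for each $i\in S$, and its coefficient has modulus one. Let $S_a$ be the set of $i$ with $a\in\{a_i,b_i\}$. If sample $a$ is integrated against a signed measure $\nu^a$, the term becomes
$$
\int\prod_{i\in S}K(y_i^{a_i},y_i^{b_i})\prod_ad\nu^a(y^a)=\sum_{j\in\mathbb N^S}\ \prod_{a\in\mathbb F}m_{S_a}(\nu^a)_{j|_{S_a}}.
$$
Each index $j_i$ occurs in exactly two factors. Applying Cauchy–Schwarz to one index at a time bounds the absolute value by $\prod_a\|m_{S_a}(\nu^a)\|_{\ell^2}$.

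There are $\binom k2$ terms in which all the pairs coincide. Each has coefficient $\chi(a-b)^{k-1}=1$. After normalization, they contribute $\|\mu_S\|_K^2$ to $\Phi_S(\mu)$. Their second derivative is $2X^2$, where $X=\|\sigma_S\|_K$.

In every other term, at most one $a$ has $S_a=S$. The second derivative of such a term is a sum of $k(k-1)$ integrals, with $\sigma$ in two positions and $\mu$ in the rest. Put $L^2=\sum_{\emptyset\ne A\subsetneq S}\|\sigma_A\|_K^2$. Since $m_\emptyset(\sigma)=0$, each of these integrals is at most $XL+L^2$ in absolute value.

There are at most $\binom k2^{k-1}$ terms. After dividing by $\binom k2$, the second derivative of $\Phi_S$ is at least
$$
2X^2-B(XL+L^2)\ \ge\ X^2-\big(B+\tfrac14B^2\big)L^2\ \ge\ X^2-B^2L^2 .\qquad∎
$$

**Theorem 2 (A batch of size $k=2^m$ resolves $k-1$ coordinates).** *Let $k\ge2$ be a power of two, $D\ge1$, $\gamma\in[0,1]$ and $\eta>0$. Put $\varepsilon=1/(4B^2D)$. Then*
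$$
C(x,\mu)=C_\gamma(x,\mu)+\eta\sum_{1\le|S|\le k-1}\varepsilon^{|S|}\,\Phi_S(\mu)\tag{10}
$$
*is a $k$-batch cost with the following properties.*

1. *It resolves every set of at most $k-1$ coordinates. More precisely, the left side of (3) is at least*
$$
\frac\eta{16}\sum_{1\le|S|\le k-1}\varepsilon^{|S|}\|\mu_S-\nu_S\|_K^2 .
$$
2. *For every $E$ and all $E$-products $\mathbb P,\mathbb Q\in\mathcal P_2$, some optimal plan is an $E$-product.*
3. *Its estimator can be computed with $O(Dk^2)$ arithmetic operations and kernel evaluations.*

*Proof.* (1) Sum the inequalities of Lemma 5 with weights $\varepsilon^{|S|}$. For a fixed $A$,
$$
B^2\sum_{S\supsetneq A}\varepsilon^{|S|-|A|}\le B^2\big((1+\varepsilon)^D-1\big)\le2B^2\varepsilon D=\tfrac12 .
$$
So along the segment from $\mu$ to $\nu$, the second derivative of $\sum_S\varepsilon^{|S|}\Phi_S$ is at least $\frac12\sum_S\varepsilon^{|S|}\|\mu_S-\nu_S\|_K^2$. The midpoint gap is at least one eighth of this lower bound. Since $C_\gamma$ is convex, claim (1) follows. The added term is bounded, so (10) is a $k$-batch cost.

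(2) Let $C^E$ be the cost on $\mathbb R^E$ made of the $\gamma$-weak quadratic cost and the terms of (10) with $S\subset E$. Define $C^{E^c}$ in the same way. Both are convex by the computation above, so they have optimal plans
$$
\pi^E\in\Pi(\mathbb P_E,\mathbb Q_E),\qquad\pi^{E^c}\in\Pi(\mathbb P_{E^c},\mathbb Q_{E^c}).
$$
We show that $\pi=\pi^E\otimes\pi^{E^c}$ is optimal for $C$.

The cost $C$ is the sum of $C^E$, $C^{E^c}$ and the terms whose set $S$ meets both blocks. Each $\pi_x$ is an $E$-product, so by Lemma 4 these last terms contribute nothing to (2). Hence
$$
g_{x,\pi_x}(y)=g^E(x_E,y_E)+g^{E^c}(x_{E^c},y_{E^c}),
$$
where $g^E$ and $g^{E^c}$ are the functions (2) of the two smaller problems at their optimal plans.

For any $\pi'\in\Pi(\mathbb P,\mathbb Q)$, the total cost of $(1-s)\pi+s\pi'$ is a convex polynomial in $s\in[0,1]$. Its derivative at zero is
$$
\int g^E\,d(\pi'-\pi)+\int g^{E^c}d(\pi'-\pi).
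$$
The $(x_E,y_E)$-marginal of $\pi'$ belongs to $\Pi(\mathbb P_E,\mathbb Q_E)$. So the first integral is nonnegative by the optimality of $\pi^E$. The second is nonnegative for the same reason. Thus $\pi$ is optimal. With $\eta=0$, this argument also shows that $C_\gamma$ preserves independence.

(3) Grouping the pairs by their difference computes all the $U_{i,n}$ in $O(Dk^2)$ operations. Let $\mathsf e_r$ be the elementary symmetric polynomial of degree $r$. Then
$$
\sum_S\varepsilon^{|S|}h_S=\binom k2^{-1}\operatorname{Re}\sum_{j=1}^D\sum_{r=1}^{k-1}\varepsilon^r\,U_{j,k-r}\;\mathsf e_{r-1}(U_{1,1},\dots,U_{j-1,1}).
$$
The usual recursion in $j$ gives all the required values of $\mathsf e_{r-1}$ in $O(Dk)$ operations. ∎

**Corollary 2 (Guarantee for NOT).** *For the cost (10), let $\pi^*$ be any optimal plan between $\mathbb P,\mathbb Q\in\mathcal P_2$. Every pair $(f,T)$ with finite duality gaps satisfies*
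$$
\sum_{1\le|S|\le k-1}\varepsilon^{|S|}\int\big\|(\mu^T_x-\pi^*_x)_S\big\|_K^2\,d\mathbb P(x)\le\frac8\eta\,(\delta_1+\delta_2).
$$
*In particular, every solution generates the correct conditional law of every set of at most $k-1$ coordinates, for $\mathbb P$-almost every input.*

*Proof.* Denote the left side by $I$. A map realizing $\pi^*$ has objective value $\mathrm{Cost}(\mathbb P,\mathbb Q)$ for every $f$. Evaluate the objective at a map realizing $\frac12(\mu^T_x+\pi^*_x)$. Theorem 2 gives
$$
\inf_{T'}\mathcal L(f,T')\le\tfrac12\mathcal L(f,T)+\tfrac12\mathrm{Cost}(\mathbb P,\mathbb Q)-\tfrac\eta{16}I .
$$
Rearranging proves the bound. ∎

**Corollary 3 (The least batch for strong convexity).** *Let $k^*(D)$ be the least $k$ for which some $k$-batch cost on $\mathbb R^D$ preserves independence and resolves $[D]$. Then*
$$
D+1\le k^*(D)\le2D,
$$
*and $k^*(D)=D+1$ whenever $D+1$ is a power of two.*

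*Proof.* Theorem 1 gives the lower bound. For the upper bound, apply Theorem 2 with the least power of two that exceeds $D$. ∎

## 5 Examples

**Two samples: a kernel term creates dependence.** Let $D=2$ and add $\eta\|\mu\|_K^2$ to $C_\gamma$, with any $\eta>0$. On $\{-1,1\}$ we have $K(s,t)=p+q\,st$, where $p=(1+e^{-2})/2$ and $q=(1-e^{-2})/2$. Put $\ell=\gamma/2+\eta pq$. For $\mu$ supported on $\{-1,1\}^2$, up to a function of $x$,
$$
C(x,\mu)=-x_1M_1-x_2M_2+\ell\,(M_1^2+M_2^2)+\eta q^2M_{12}^2 .
$$
Let $\mathbb P$ be uniform on $\{-\ell,\ell\}^2$ and let $\mathbb Q$ be uniform on $\{-1,1\}^2$.

For each input, the unique minimizer has $M_i=\frac12\operatorname{sign}x_i$ and $M_{12}=0$. These values define probability distributions that average to $\mathbb Q$, so they form the unique optimal plan. Given the input, the two output coordinates have covariance $\pm\frac14$ and variances $\frac34$. Their correlation is $\pm\frac13$, although both $\mathbb P$ and $\mathbb Q$ have independent coordinates.

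**Three samples: the bound is not always attained.** An independence-preserving $3$-batch cost resolves no pair of coordinates. To see this, suppose that $R$ is strictly convex on $\Delta$ for $S=\{1,2\}$.

By Lemma 2, $F_{12}-F_{12}(u)$ vanishes on the quadric $M_{12}=M_1M_2$. It has degree at most two, so it equals $\lambda(M_{12}-M_1M_2)$ for some $\lambda$. Hence
$$
R=\lambda\big(\tfrac12M_{12}^2-M_1M_2M_{12}\big)+F_{12}(u)M_{12}+V(M_1,M_2),\qquad\deg V\le3 .
$$
On products, $F_1=-\lambda M_1M_2^2+\partial_1V$. By (7), this does not depend on $M_2$ on a nondegenerate rectangle. Since $\deg\partial_1V\le2$, we get $\lambda=0$. This contradicts strict convexity. So Theorem 2 does need some restriction on $k$.

**Four samples: the batch used in NOT.** Number the samples $1,\dots,4$. Write $K_i^{ab}=K(y_i^a,y_i^b)$ and $\omega=e^{2\pi\mathrm i/3}$, and put
$$
U_i=(K_i^{12}+K_i^{34})+\omega\,(K_i^{13}+K_i^{24})+\omega^2(K_i^{14}+K_i^{23}).
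$$
The estimators (9) become
$$
h_{\{i\}}=\tfrac16\sum_{a<b}K_i^{ab},\qquad h_{\{i,j\}}=\tfrac16\operatorname{Re}\,U_i\overline{U_j},\qquad h_{\{i,j,l\}}=\tfrac16\operatorname{Re}\,U_iU_jU_l .
$$
The pair term is the four-sample unbiased HSIC statistic (Song et al., 2012).

The resulting cost is estimated in $O(D)$ operations. By Corollary 2, all its solutions generate the correct law of every triple of coordinates. Since $\binom31=3$, Corollary 1 shows that no independence-preserving $4$-batch cost gives this guarantee for even one quadruple.

## 6 Discussion

**Potential impact.** For costs of the form (1), the results show how much of the fake-solution problem can be removed with a fixed batch while keeping independent factors independent. At the batch size of NOT, the guarantee can be extended from conditional means to all three-coordinate conditional laws, and no further. Full strong convexity requires a batch larger than the dimension, a loss of independence, or another way to estimate the cost.

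**Limitations.** The lower bound concerns exact independence and exactly unbiased estimation from a fixed number of outputs. It does not cover random batches that sometimes exceed $k$, or methods with access to the density of the generator. Costs outside the form (1) are covered only under the hypothesis of the remark in §4.2. The fake solutions in Corollary 1 use a point-mass input. The constant $\varepsilon$ in Theorem 2 is small, and we have not tested the cost in training.

Two questions remain open. The first is the exact number of coordinates that can be resolved for a general $k$ that is not a power of two. The second concerns costs that are strictly but not strongly convex. For these, our bounds place the least batch size between order $\log D$ and order $D$.
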